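# Query Complexity of Stack Uniform Simple Deterministic Languages with an Unknown Parameter Vector

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A stack uniform simple deterministic grammar can be learned in polynomial time once its parameter vector is known. We ask how much it costs not to know this vector. If its entries are at most $r$, trying every vector multiplies the time by $(r+1)^{|\Sigma|}$. We prove that this is optimal up to a constant factor in the exponent. The lower bound needs no complexity assumption. It holds for randomized learners which use membership queries, equivalence queries, and either superset or subset queries. In particular, it refutes a published theorem of polynomial time learnability via superset queries. In contrast, if both subset and superset queries are available and return shortest counterexamples, then polynomially many queries of polynomial size are enough. In this last setting, polynomial time learning is possible if and only if P = NP.

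***key words:*** *learning via queries, query complexity, subset query, superset query, simple deterministic language*

## 1. Introduction

A simple deterministic grammar is stack uniform if the number of nonterminals on the right-hand side of a rule depends only on the terminal of the rule. These numbers form the parameter vector of the grammar. Tajima [13] showed that such grammars are learnable in polynomial time via membership and equivalence queries when the vector is given. He noted that trying all vectors takes time exponential in the size of the alphabet $\Sigma$, and proposed superset queries to avoid this search. Theorem 19 of [13] states that the resulting algorithm runs in time polynomial in all parameters, including $|\Sigma|$.

That algorithm adopts a vector as soon as the largest language having this vector contains the target. But such a vector can be useless. Consider the rules

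$$S\to dAE,\quad A\to aAB,\quad A\to c,\quad B\to b,\quad E\to e,$$

which generate $\{da^icb^ie\mid i\ge0\}$. The vector which assigns 0 to $e$ and 1 to the other terminals passes the test, because its largest language is $\{a,b,c,d\}^*e$. However, every grammar with this vector generates a regular language. This leads to the following question. Can any learner avoid the search for the parameter vector, and which queries does it need?

In this paper, we answer this question for learners whose hypotheses are stack uniform grammars, as in [13]. The cost of a learner is the total size of its queries.

1. With membership, equivalence and superset queries, the cost is $r^{\Omega(|\Sigma|)}$ on some targets whose vector has entries at most $r$ and whose size is polynomial in $r$ and $|\Sigma|$. This holds for every $r\ge2$, and also with subset queries in place of superset queries. Thus exhaustive search is essentially optimal, and no algorithm satisfies [13, Theorem 19].
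2. With subset and superset queries together, polynomial cost is enough.
3. In the latter setting, polynomial time is achievable if and only if P = NP.

Ishizaka [9] showed that all simple deterministic languages are learnable in polynomial time when the hypotheses are context-free grammars. Our lower bound is therefore caused by the requirement that the hypotheses be stack uniform. Similar vectors occur in the work of Yokomori [14] and Yoshinaka [15] on learning very simple grammars from positive data. Costa Florêncio [5] proved NP-hardness for the related task of consistently identifying rigid categorial grammars from strings. Jia and Tan [10] infer the call and return symbols of a visibly pushdown language under additional assumptions. To our knowledge, no unconditional superpolynomial query lower bound was known for stack uniform grammars.

We use several known ideas. Answering queries according to a language which no small hypothesis represents is the method of Angluin [2] and Hellerstein et al. [8]. Our task is to construct such a language. The upper bound follows the principle, characterized by Hayashi et al. [7], of finding a query which removes a fraction of the candidates whatever the answer is. To find this query, we combine Ishizaka's description of nonterminals by contexts [9] with Occam's razor [3]. Implementing such a strategy with complexity oracles follows Bshouty et al. [4].

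## 2. Preliminaries

A simple deterministic grammar $G=(N,\Sigma,P,S)$ has rules $A\to a\beta$ with $A\in N$, $a\in\Sigma$ and $\beta\in N^*$, and at most one rule for each pair $(A,a)$. It is stack uniform (an suSDG for short) if there is a *parameter vector* $(n_a)_{a\in\Sigma}$ such that $|\beta|=n_a$ for every rule $A\to a\beta$. We put $n_a=1$ if $a$ occurs in no rule. The *rank* of $G$ is $\max_a n_a$. Its *size* is $|\Sigma|+|N|$ plus the total length of the right-hand sides. For $\alpha\in N^*$, let $L_G(\alpha)$ be the set of words derived from $\alpha$, and let $L(G)=L_G(S)$. The empty word is $\varepsilon$, and $L^{\le n}$ is the set of words of $L$ of length at most $n$.

**Definition 1:** A *growth function* is a mapping $g:\Sigma\to\{-1,0,1,\dots\}$, extended to words by addition. The growth function of an suSDG is $g(a)=n_a-1$. A word $w$ is a *$g$-tree* if $g(w)=-1$ and every proper prefix of $w$ has nonnegative growth. It is *$g$-balanced* if $g(w)=0$ and every prefix has nonnegative growth.

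The $g$-trees are the trees in Polish notation: each consists, in a unique way, of a letter $a$ followed by $g(a)+1$ $g$-trees. A $g$-balanced word followed by a $g$-tree is a $g$-tree. Since a letter lowers the growth by at most one, every word of negative growth has exactly one prefix which is a $g$-tree.

**Lemma 2:** Let $G$ be an suSDG with growth function $g$.

(a) If $y\in L_G(\alpha)$, then $g(y)=-|\alpha|$ and every proper prefix of $y$ has larger growth. In particular, every word of $L(G)$ is a $g$-tree.

(b) If $uvw\in L(G)$ and $v$ is a $g$-tree, then $S\Rightarrow^*uAw$ and $A\Rightarrow^*v$ for some $A\in N$.

**Proof:** A step of a leftmost derivation which produces $a$ changes the number of nonterminals by $g(a)$. This number is positive until the derivation ends, which gives (a). For (b), the leftmost derivation of $uvw$ passes through a form $uA\gamma$. The word derived from this $A$ and the word $v$ are both $g$-trees and prefixes of $vw$. Hence they are equal. □

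The next lemma lets us describe grammars briefly. Assume $0,1\in\Sigma$, and write $\langle t\rangle=1^t0$ for an integer $t\ge0$. Let $g(0)=g(1)=0$. We give growth $-1$ to nonterminals and growth 0 to a new symbol $*$. Each occurrence of $*$ stands for a free choice of 0 or 1. A *macro rule for $g$* has the form $A\to\langle t\rangle\tau$, where $\tau$ is a $g$-tree over $\Sigma\cup N\cup\{*\}$.

**Lemma 3:** Suppose that a grammar consists of macro rules for $g$, at most one for each pair $(A,t)$. Then there is an equivalent suSDG, larger by at most a constant factor, in which every rule with terminal $a$ has $g(a)+1$ nonterminals on its right-hand side.

**Proof:** For each subtree $\sigma=a\sigma_1\cdots\sigma_n$ of each $\tau$, introduce a nonterminal $X_\sigma$ with the rule $X_\sigma\to aX_{\sigma_1}\cdots X_{\sigma_n}$. Here $X_B=B$ for an old nonterminal $B$. If $a=*$, introduce two rules, with terminals 0 and 1. For each old nonterminal $A$, put $A^{(0)}=A$ and introduce rules $A^{(j)}\to1A^{(j+1)}$ as far as needed. Replace $A\to\langle t\rangle\tau$ by $A^{(t)}\to0X_\tau$. □

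Let $L_t$ be the target language, and let $s$ be the size of an suSDG $G_t$ which generates it. The learner knows $\Sigma$. We use the following queries [1], where $H$ is any suSDG over $\Sigma$.

| Query | Input | Answer is *yes* if | Counterexample otherwise |
|---|---|---|---|
| Membership | $w\in\Sigma^*$ | $w\in L_t$ | none |
| Equivalence | $H$ | $L(H)=L_t$ | any word in exactly one of the two languages |
| Superset | $H$ | $L(H)\supseteq L_t$ | a shortest word of $L_t-L(H)$ |
| Subset | $H$ | $L(H)\subseteq L_t$ | a shortest word of $L(H)-L_t$ |

The last two are called *inclusion queries*. A membership query costs $|w|+1$, and any other query costs the size of $H$. The *cost* of a run is the sum over its queries, so it is a lower bound on the time. Let $l$ be the length of the longest counterexample to an equivalence query received so far. As in [2], a bound in terms of $s$ and $l$ must hold at every moment of the run. A learner need not read a counterexample to its end.

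We do not count counterexamples to inclusion queries in $l$. Otherwise, a subset query for a grammar generating one exponentially long word could allow the learner exponential time. In [13], counterexamples to superset queries are arbitrary and are counted in $l$. Our lower bound for superset queries covers that convention too, because all the counterexamples it uses are short.

## 3. Languages Which Hide the Parameter Vector

We construct a finite language $K$ which has no small suSDG. For each of many parameter vectors, a slight modification of $K$ does have a small suSDG. Each word is affected by only a few of these modifications.

Fix integers $k,m\ge2$, and put $M=m-1$, $R=km$ and $Z=\{0,\dots,M\}^k$. The alphabet is

$$\Sigma=\{0,1,p,q\}\cup\{x_i,\bar x_i,y_i,\bar y_i\mid1\le i\le k\}.$$

For $1\le i\le k$ and $0\le t\le M$, let

$$u_{i,t}=y_i\,x_i^{2t}\,q^{t(2M-t)},\qquad \bar u_{i,t}=\bar y_i\,\bar x_i^{2t}\,q^{M^2+t^2}.$$

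**Definition 4:** A growth function $g$ is *normal* if $g(0)=g(1)=0$, $g(p)=1$, $g(q)=-1$, the other letters have nonnegative growth, and $g(x_i\bar x_i)=M$ and $g(y_i\bar y_i)=M^2$ for every $i$. For $z\in Z$, let $g_z$ be the normal function with $g_z(x_i)=M-z_i$ and $g_z(y_i)=z_i^2$.

Direct calculation gives

$$g_z(u_{i,t})=(z_i-t)^2, \tag{1}$$

and $g(\bar u_{i,t})=-g(u_{i,t})$ for every normal $g$. In both $u_{i,t}$ and $\bar u_{i,t}$, the letters of nonnegative growth come first. Hence, for normal $g$ and every $j\ge0$,

$$g(u_{i,t})\ge0\ \text{ implies that }\ u_{i,t}^{\,j}\bar u_{i,t}^{\,j}\text{ is }g\text{-balanced}. \tag{2}$$

**Example 5:** For $m=2$, we have $u_{i,0}=y_i$ and $u_{i,1}=y_ix_ix_iq$. Their growths under $g_z$ are $z_i$ and $1-z_i$. Exactly one of the two words raises the stack, and $z_i$ tells which one.

The language $K$ has three parts. The first part forces the growth function to be normal. Let $d=4k+2$, $f_0=f_1=q$ and $f_2=pqq$, and let $f_3,\dots,f_d$ be the words

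$$x_i\bar x_iq^{M+1},\quad \bar x_ix_iq^{M+1},\quad y_i\bar y_iq^{M^2+1},\quad \bar y_iy_iq^{M^2+1}\qquad(1\le i\le k).$$

Put $F=\{\langle j\rangle f_j\mid0\le j\le d\}$. All words of $F$ are $g$-trees if and only if $g$ is normal. Indeed, the last letter of a $g$-tree has growth $-1$, so the first three words determine the growths of $q,0,1,p$. Each remaining word says that the first letter of $f_j$ has nonnegative growth, and fixes the required sum.

The second part will force a small grammar to satisfy $g(u_{i,t})\le0$ for some $t$. Let

$$W_i=\Big(\prod_{t=0}^{M}u_{i,t}^{\,R}\;q^{R+1}p^{R+1}\;\bar u_{i,t}^{\,R}\Big)\,q,$$

where the product is concatenation. Let $D_i$ consist of the words

$$\langle b_1\rangle p\cdots\langle b_R\rangle p\;\langle0\rangle\;p^R\;W_i\,b_R\cdots W_i\,b_1\;q^{R+1}\qquad(b\in\{0,1\}^R).$$

The third part will be hard to generate when this inequality is satisfied for every $i$. For $t\in Z$, let

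$$U(t)=\langle t_1\rangle u_{1,t_1}\cdots\langle t_k\rangle u_{k,t_k},\qquad \bar U(t)=\bar u_{k,t_k}\cdots\bar u_{1,t_1}.$$

For $b,b'\in\{0,1\}^R$ and a sequence $\mathbf t=(t^{(2)},\dots,t^{(R)})$ of elements of $Z$, let

$$\begin{aligned}e(b,b',\mathbf t)={}&\langle b_1\rangle\,U(t^{(2)})\langle b_2\rangle\cdots U(t^{(R)})\langle b_R\rangle\;\langle0\rangle\\&\cdot\ b'_R\bar U(t^{(R)})\cdots b'_2\bar U(t^{(2)})\,b'_1\,q.\end{aligned}$$

Reading this word from left to right determines $b$, $b'$ and $\mathbf t$.

**Definition 6:** For $z\in Z$, we define

$$\begin{aligned}E&=\{e(b,b',\mathbf t)\mid b=b'\},\\E_z^-&=\{e(b,b',\mathbf t)\mid b=b',\text{ and }t^{(j)}\ne z\text{ for all }j\},\\E_z^+&=\{e(b,b',\mathbf t)\mid b_1=b'_1,\text{ and }b_j=b'_j\text{ whenever }t^{(j)}\ne z\},\end{aligned}$$

and

$$K=F\ \cup\ \bigcup_{i=1}^k\langle d+i\rangle D_i\ \cup\ \langle d+k+1\rangle E.$$

The languages $K_z^-$ and $K_z^+$ are obtained by replacing $E$ with $E_z^-$ and $E_z^+$, respectively.

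The following properties are immediate.

- We have $K_z^-\subseteq K\subseteq K_z^+$.
- A word belongs to $K_z^+-K_z^-$ for fewer than $R$ values of $z$, since $z$ must be one of its vectors $t^{(j)}$.
- The languages $K_z^-$ are pairwise distinct, and so are the languages $K_z^+$. Words with $\mathbf t=(z,\dots,z)$ distinguish them.

Let $l_0$ be the length of a longest word of $K$. Since $|u_{i,t}|,|\bar u_{i,t}|=O(m^2)$ and $|W_i|=O(Rm^3)$, we have $l_0=O(k^2m^5)$.

**Lemma 7:** Let $g$ be normal and $\mu=\min_t g(u_{i,t})$. Then $g(W_i)=-1$. The least growth of a prefix of $W_i$ is $-(R+1)$ if $\mu=0$, and $-1$ if $\mu\ge1$.

**Proof:** Each factor of the product has growth 0, so $g(W_i)=-1$. Let $\mu\ge0$. By (2), factor $t$ is a balanced word into which $q^{R+1}p^{R+1}$ has been inserted. The least growth reached during this insertion is $Rg(u_{i,t})-R-1$. This equals $-(R+1)$ if $g(u_{i,t})=0$, and is at least $-1$ otherwise. □

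**Lemma 8:** Each of $K_z^-$ and $K_z^+$ is generated by an suSDG of rank at most $M^2+1$ and size $O(k^6m^7)$.

**Proof:** No letter has growth above $M^2$ under $g_z$. By Lemma 3, it is enough to give macro rules for $g_z$ of total length $O(k^6m^7)$. The start symbol has the rules

$$S\to\langle j\rangle f_j,\qquad S\to\langle d+i\rangle A_{i,1},\qquad S\to\langle d+k+1\rangle[1,q]$$

for $0\le j\le d$ and $1\le i\le k$. The nonterminals $A_{i,1}$ and $[1,q]$ are defined below.

*Rules for $D_i$.* By (1) and Lemma 7, the least growth of a prefix of $W_i$ is $-(R+1)$. Write $W_i=W'W''$, where $W'$ is the shortest prefix of this growth. Then $W''$ has growth $R$, and all its prefixes have nonnegative growth. Hence $p^RW'$, $W''bW'$ and $W''bq^{R+1}$ are $g_z$-trees for $b\in\{0,1\}$. Thus the following are macro rules:

$$\begin{aligned}A_{i,1}&\to\langle b\rangle\,p\,A_{i,2}\,W''b\,q^{R+1},\\A_{i,j}&\to\langle b\rangle\,p\,A_{i,j+1}\,W''b\,W'\qquad(2\le j\le R),\\A_{i,R+1}&\to\langle0\rangle\,p^RW'.\end{aligned}$$

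They generate $D_i$ from $A_{i,1}$. Their total length over all $i$ is $O(kR^2m^3)$.

*Rules for $E_z^\pm$.* Divide the part of $e(b,b',\mathbf t)$ before the central $\langle0\rangle$ into $J=R+k(R-1)$ slots. A *bit slot* contains the code of a bit, and is matched after the center by a bit. An *$i$-slot* contains $\langle t\rangle u_{i,t}$, and is matched by $\bar u_{i,t}$.

We use nonterminals $[j,v]$, where $1\le j\le J+1$ and $v$ is a $g_z$-tree over $\Sigma\cup\{*\}$. Such a nonterminal generates the slots from $j$ on, the center, the matching words in reverse order, and finally $v$. Only nonterminals reachable from $[1,q]$ are kept. The rules are as follows.

1. If slot $j$ is a bit slot and $v$ contains neither 0 nor 1, use $[j,v]\to\langle b\rangle[j+1,bv]$ for $b=0,1$.
2. If slot $j$ is a bit slot and $v$ contains 0 or 1, use $[j,v]\to\langle b\rangle[j+1,{*}v]$ for $b=0,1$. These rules are included for $E_z^+$ and omitted for $E_z^-$.
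3. If slot $j$ is an $i$-slot and $t=z_i$, use $[j,v]\to\langle t\rangle u_{i,t}[j+1,\bar u_{i,t}v]$.
4. If slot $j$ is an $i$-slot and $t\ne z_i$, then $g_z(\bar u_{i,t})<0$. Write $\bar u_{i,t}=v'v''$ with $v'$ a $g_z$-tree, and use $[j,v]\to\langle t\rangle u_{i,t}[j+1,v']\,v''v$.
5. Use $[J+1,v]\to\langle0\rangle v$.

In rule 3, both $u_{i,t}$ and $\bar u_{i,t}$ are balanced by (1) and (2). In rule 4, the word $u_{i,t}\bar u_{i,t}v$ is a $g_z$-tree by (2), and it remains one when its subtree $v'$ is replaced by a nonterminal. Thus all these rules are macro rules, and every second component is a $g_z$-tree.

After any bit slot, $v$ contains 0 or 1. Rule 3 neither adds nor removes these letters, while rule 4 replaces $v$ by a word without them. Therefore the bit slot which follows $U(t)$ falls under rule 2 exactly when $t=z$. The first bit slot falls under rule 1. It follows that $[1,q]$ generates $E_z^+$ with rule 2, and $E_z^-$ without it.

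A reachable nonterminal $[j,v]$ is determined by $j$, the last slot at which rule 4 was used, the value $t$ at that slot, and the first bit chosen afterwards, if any. If rule 4 has not been used, it is determined by $j$ and $b_1$. So there are $O(J^2m)$ nonterminals. Each has at most $m$ rules of length $O(Jm^2)$. Since $J=O(k^2m)$, the total length is $O(J^3m^4)=O(k^6m^7)$. □

**Lemma 9:** Let $H$ be an suSDG with fewer than $2^R$ nonterminals. Then $L(H)$ and $K$ differ on a word of length at most $l_0$.

**Proof:** We may assume $K\subseteq L(H)$. Since $F\subseteq L(H)$, the growth function $g$ of $H$ is normal. We find words $\lambda_b,\rho_b$ for $b\in\{0,1\}^R$, and a word $\omega$, with two properties:

- the words $\rho_b$ are $g$-trees of equal length;
- $\lambda_b\rho_{b'}\omega\in K$ if and only if $b=b'$.

First suppose that there is $i$ such that $g(u_{i,t})\ge1$ for all $t$. Let

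$$\begin{aligned}\lambda_b&=\langle d+i\rangle\langle b_1\rangle p\cdots\langle b_R\rangle p\,\langle0\rangle,\\ \rho_b&=p^R\,W_i\,b_R\cdots W_i\,b_1\,q,\qquad\omega=q^R.\end{aligned}$$

In $\rho_b$, the $j$-th copy of $W_i$ starts at growth $R-j+1\ge1$. By Lemma 7, the growth stays nonnegative during this copy. It is 0 just before the final $q$, so $\rho_b$ is a $g$-tree. The second property follows from the definition of $D_i$.

Otherwise, there is $t\in Z$ such that $g(u_{i,t_i})\le0$ for every $i$. Let $\mathbf t=(t,\dots,t)$ and $\omega=\varepsilon$. Cut the word $\langle d+k+1\rangle e(b,b,\mathbf t)$ into $\lambda_b\rho_b$ just after the central $\langle0\rangle$. By the choice of $t$, we have $g(\lambda_b)\le0$. But $\lambda_b$ is a proper prefix of the $g$-tree $\lambda_b\rho_b\in L(H)$. Hence $g(\lambda_b)=0$, and $\rho_b$ is a $g$-tree. The second property follows from the definition of $E$.

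In both cases, Lemma 2(b) gives a nonterminal $A_b$ of $H$ with $S\Rightarrow^*\lambda_bA_b\omega$ and $A_b\Rightarrow^*\rho_b$. There are $b\ne b'$ with $A_b=A_{b'}$. Then $\lambda_b\rho_{b'}\omega\in L(H)-K$, and its length is $|\lambda_b\rho_b\omega|\le l_0$. □

## 4. Learning via One Kind of Inclusion Query

**Theorem 10:** Let $k,m\ge2$ and $C=m^{k-1}/(4k)$. Consider any learner, possibly randomized and with unlimited computing power, which uses membership queries, equivalence queries and only one kind of inclusion query. There are a finite target language and a teacher with the following properties.

1. The target has an suSDG with $4k+4$ terminals, rank at most $(m-1)^2+1$ and size $O(k^6m^7)$.
2. With probability at least $1/2$, the learner does not output a correct grammar within cost $C$, and all counterexamples to equivalence and superset queries received within this cost have length $O(k^2m^5)$.

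**Proof:** Let $L_z=K_z^-$ if the learner uses superset queries, and $L_z=K_z^+$ if it uses subset queries. By Lemma 8, each $L_z$ has the first property.

The *reference answer* to a query is the answer which would be correct for the target $K$. If a counterexample is needed, it is the lexicographically first among the shortest ones. We claim that each reference answer is legal for the target $L_z$, except for fewer than $R$ values of $z$, provided that the query costs at most $C$.

- The answer to a membership query for $w$ is legal unless $w\in K_z^+-K_z^-$.
- Since $C<2^R$, Lemma 9 shows that an equivalence query receives a counterexample $w$ with $|w|\le l_0$. It is legal unless $w\in K_z^+-K_z^-$.
- For a superset query, *yes* is always legal, because $K_z^-\subseteq K$. A shortest word $w$ of $K-L(H)$ is also a shortest word of $K_z^--L(H)$, unless $w\in K-K_z^-$. Here too $|w|\le l_0$.
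- For a subset query, *yes* is always legal, because $K\subseteq K_z^+$. A shortest word $w$ of $L(H)-K$ is also a shortest word of $L(H)-K_z^+$, unless $w\in K_z^+-K$.

A word lies in $K_z^+-K_z^-$ for fewer than $R$ values of $z$, so the claim holds.

The teacher for $L_z$ gives the reference answer whenever it is legal, and a fixed legal answer otherwise. Fix the random choices of the learner, and run it on reference answers as long as its cost is at most $C$. It asks at most $C$ queries. For all but at most $CR=m^k/4$ values of $z$, this run is also its run with the teacher for $L_z$. Its output, if any, is correct for at most one $z$. Since $m^k/4+1\le m^k/2$, the event in the second property occurs for at least half of the $m^k$ values of $z$. By averaging over the random choices, it has probability at least $1/2$ for some fixed $z$. □

**Corollary 11:** The following hold for the learners of Theorem 10, where $|\Sigma|\ge12$ is a multiple of 4.

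1. For every $r\ge2$, cost $r^{|\Sigma|/8-1}/|\Sigma|$ is necessary on some targets of rank at most $r$, while $s$ and $l$ are polynomial in $r$ and $|\Sigma|$.
2. No learner has cost polynomial in $s$ and $l$ over all alphabets, even for targets of rank 2.
3. For a fixed alphabet, a polynomial bound on the cost has degree at least $(|\Sigma|-8)/28$ in $s+l$.

**Proof:** Take $k=|\Sigma|/4-1$. For the first statement, take $m=\lceil\sqrt r\,\rceil$, so that $(m-1)^2+1\le r$. The second follows from the case $r=2$. For the third, let $m$ grow. Then $s+l=O(m^7)$, while the cost is $\Omega(m^{k-1})$. □

The second statement refutes [13, Theorem 19]. The matching upper bound is the exhaustive search mentioned in [13, Section 5]. It rests on the following result.

**Theorem 12** (Tajima [13, Theorem 16])**:** Given the parameter vector of $G_t$, an suSDG for $L_t$ can be learned via membership and equivalence queries in time polynomial in $s$ and $l$. □

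**Theorem 13:** Targets of rank $r$ can be learned via membership and equivalence queries in time $(r+1)^{|\Sigma|}\,\mathrm{poly}(s,l)$, without knowledge of $r$.

**Proof:** Let $\pi(s,l)$ be the time bound of Theorem 12. We may assume that its algorithm checks the output by an equivalence query. List all vectors in nondecreasing order of their largest entry. The vector of $G_t$ has an index $i_0\le(r+1)^{|\Sigma|}$.

Keep one copy of the algorithm for each vector. In stage $j=1,2,\dots$, advance each copy $i\le2^j$ until it has made $\lfloor2^j/i\rfloor$ steps in total. Discard a copy if it fails or forms an illegal query. Stop when an equivalence query is answered *yes*. If stage $j$ is completed without stopping, then $\lfloor2^j/i_0\rfloor\le\pi(s,l)$. The stages up to $j+1$ take time $2^j\,\mathrm{poly}(j,|\Sigma|)$, which gives the bound. □

Thus the price of the unknown vector is $r^{\Theta(|\Sigma|)}$ for $r\ge2$. For a fixed alphabet, the best degree of a polynomial bound is $\Theta(|\Sigma|)$.

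## 5. Learning via Both Kinds of Inclusion Queries

The lower bound uses the targets $K_z^-$ against superset queries and the targets $K_z^+$ against subset queries. We now show that no family of targets is hard for both at once.

A *context* is a pair $c=(u,w)$ of words. For a language $L$, define

$$L[c]=\{y\mid uyw\in L,\text{ and }uy'w\notin L\text{ for every proper prefix }y'\text{ of }y\}.$$

The next lemma is a variant of [9, Lemma 8]. By stack uniformity, $w$ need not be a shortest suffix.

**Lemma 14:** Let $G$ be an suSDG. Suppose that $S\Rightarrow^*u\alpha\gamma$ is a leftmost derivation with $u\in\Sigma^*$ and $\alpha,\gamma\in N^*$, and that $w\in L_G(\gamma)$. Then $L(G)[(u,w)]=L_G(\alpha)$.

**Proof:** Let $Y=\{y\mid uyw\in L(G)\}$. Clearly $L_G(\alpha)\subseteq Y$. Let $y\in Y$. Since $G$ is deterministic, $yw\in L_G(\alpha\gamma)$. By Lemma 2(a), $g(y)=g(yw)-g(w)=-|\alpha|$. Moreover, $yw$ has a prefix $y_0\in L_G(\alpha)$, and $y_0$ is its shortest prefix of growth $-|\alpha|$. So $y_0$ is a prefix of $y$.

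Hence a member of $Y$ with no proper prefix in $Y$ lies in $L_G(\alpha)$. Conversely, a proper prefix of a word of $L_G(\alpha)$ has growth larger than $-|\alpha|$, so it is not in $Y$. □

**Definition 15:** An *$n$-answer* to a query is a statement about $L_t$ of the following form.

- For a membership query for $w$, it is "$w\in L_t$" or "$w\notin L_t$".
- For any other query, it can be the membership or non-membership asserted by a counterexample of length at most $n$.
- For a subset query it can also be "$L(H)^{\le n}\subseteq L_t$", and for a superset query "$L_t^{\le n}\subseteq L(H)$". We call these two answers *none*.

An $n$-answer *excludes* a grammar $G$ if it is false with $L(G)$ in place of $L_t$.

Every reply to an inclusion query yields a true $n$-answer. Indeed, *yes* implies *none*, and so does a shortest counterexample longer than $n$.

Let $\mathcal G_n$ be the set of suSDGs over $\Sigma$ of size at most $n$, with consecutively numbered nonterminals. Fix an integer polynomial $h=h(n)$, independent of $\Sigma$, such that $|\mathcal G_n|<2^h$. Put

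$$\kappa=h(n+1)^2,\qquad\Lambda=n\kappa^2+\kappa^3,\qquad\delta=\frac1{6(n+1)\Lambda}.$$

**Lemma 16:** For every nonempty $V\subseteq\mathcal G_n$, there is a query such that each of its $n$-answers excludes at least $\delta|V|$ members of $V$. It is a membership query of length at most $2n$, an equivalence query for a member of $V$, or an inclusion query for a member of $\mathcal G_n$.

**Proof:** If some word of length at most $2n$ is generated by at least $\delta|V|$ members and rejected by at least $\delta|V|$ members, ask a membership query for it. Otherwise, let $\hat L$ be the set of words of length at most $2n$ generated by a majority of $V$. On each word of length at most $2n$, fewer than $\delta|V|$ members disagree with $\hat L$. Hence a counterexample which contradicts $\hat L$ excludes more than $(1-\delta)|V|$ members.

Let $V_0=\{G\in V\mid\hat L^{\le n}\subseteq L(G)\}$ and $V_1=V-V_0$.

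*Case 1: $|V_0|\ge|V|/2$.* Choose $G\in V_0$ such that $L(G)^{\le n}$ is minimal under inclusion. If $L(G)^{\le n}=\hat L^{\le n}$, ask an equivalence query for $G$. Every $n$-answer then contradicts $\hat L$.

Otherwise, fix $y\in L(G)^{\le n}-\hat L$ and ask a superset query for $G$. A counterexample of length at most $n$ is a positive example outside $L(G)$, so it contradicts $\hat L$. If $G'\in V_0$ is not excluded by the answer *none*, then $L(G')^{\le n}=L(G)^{\le n}$ by minimality. So $G'$ generates $y$, which fewer than $\delta|V|$ members do. Thus *none* excludes at least $(1/2-\delta)|V|\ge\delta|V|$ members.

*Case 2: $|V_1|>|V|/2$.* For each $G'\in V_1$, choose a word $x(G')\in\hat L^{\le n}-L(G')$. Call $H\in\mathcal G_n$ *broad* if it generates $x(G')$ for at least half of the $G'\in V_1$. We construct a broad $H$ such that

$$L(H)^{\le n}\subseteq\hat L. \tag{3}$$

A subset query for $H$ then has the required property. By (3), a counterexample of length at most $n$ contradicts $\hat L$. Since $H$ is broad, the answer *none* excludes at least $|V|/4$ members.

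*Choice of a sample.* Draw $h$ members $G'$ of $V_1$ uniformly and independently, and take their words $x(G')$. A grammar which is not broad generates all these words with probability at most $2^{-h}$. Since $|\mathcal G_n|<2^h$, there is a nonempty set $X\subseteq\hat L^{\le n}$ with $|X|\le h$ such that every $H\in\mathcal G_n$ with $X\subseteq L(H)$ is broad.

*Choice of $H$.* Consider the contexts $(u,w)$ such that $uvw\in X$ for some $v\in\Sigma^*$. There are at most $\kappa$ of them. A *law* is a condition on a language $L$ of the form

$$a\,L[c']\subseteq L[c]\qquad\text{or}\qquad L[c']\,L[c'']\subseteq L[c],$$

where $a\in\Sigma$ and $c,c',c''$ are among these contexts. There are at most $\Lambda$ laws. A law is *common* if it holds for the languages of at least $|V|/(2\Lambda)$ members of $V$.

Fewer than $|V|/2$ members satisfy some law which is not common. Fewer than $h\delta|V|\le|V|/2$ members fail to generate some word of $X$. So there is $G\in V$ which generates all of $X$ and satisfies only common laws. Let $H$ consist of the rules of $G$ used in the derivations of the words of $X$. Then $H\in\mathcal G_n$ and $X\subseteq L(H)$, so $H$ is broad.

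*Common laws hold for $\hat L$ on words of length at most $n$.* Take a common law of the second form. Let $y'\in\hat L[c']$ and $y''\in\hat L[c'']$, with $|y'y''|\le n$. The three statements

$$y'\in L[c'],\qquad y''\in L[c''],\qquad y'y''\in L[c]$$

depend on the membership in $L$ of at most $3(n+1)$ words, each of length at most $2n$. Fewer than $3(n+1)\delta|V|=|V|/(2\Lambda)$ members of $V$ disagree with $\hat L$ on one of these words. Hence some member satisfies the law and agrees with $\hat L$ on all of them. It follows that $y'y''\in\hat L[c]$. The same argument applies to laws of the first form.

*Proof of (3).* Let $\alpha$ be a nonterminal occurring in a rule of $H$, or a possibly empty suffix of $\beta$ for a rule $A\to a\beta$ of $H$. The leftmost derivation of some word $uvw\in X$ passes through a form $u\alpha\gamma$, with $v\in L_G(\alpha)$ and $w\in L_G(\gamma)$. Fix one such context $c_\alpha=(u,w)$ for each $\alpha$, taking $c_S=(\varepsilon,\varepsilon)$. By Lemma 14, $L(G)[c_\alpha]=L_G(\alpha)$. Therefore $L(G)$ satisfies the laws

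$$a\,L[c_\beta]\subseteq L[c_A],\qquad L[c_B]\,L[c_{\alpha'}]\subseteq L[c_{B\alpha'}] \tag{4}$$

for every rule $A\to a\beta$ of $H$ and every suffix $B\alpha'$ of $\beta$. By the choice of $G$, these laws are common.

We show by induction on $|y|$ that $y\in L_H(\alpha)$ and $|y|\le n$ imply $y\in\hat L[c_\alpha]$.

- If $\alpha=\varepsilon$, then $y=\varepsilon$ and $c_\alpha=(u,w)$ with $uw\in X\subseteq\hat L$.
- If $\alpha=A$, then $y=ay'$ with $y'\in L_H(\beta)$ for a rule $A\to a\beta$. Apply the induction hypothesis to $y'$, and then the first law of (4).
- If $\alpha=B\alpha'$ with $\alpha'\ne\varepsilon$, then $y=y'y''$ with nonempty words $y'\in L_H(B)$ and $y''\in L_H(\alpha')$. Apply the induction hypothesis to both, and then the second law of (4).

For $\alpha=S$, this gives $L(H)^{\le n}\subseteq\hat L[(\varepsilon,\varepsilon)]\subseteq\hat L$. □

The learning algorithm is given in Fig. 1.

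```
Learning algorithm B
INPUT:  the alphabet Σ
OUTPUT: an suSDG which generates L_t
begin
    s' := |Σ| + 1;  n := s'
    loop
        V := the suSDGs of size at most s' which agree
             with all recorded statements
        if V is empty then
            s' := 2s';  n := max(n, s')
        else
            ask the query given by Lemma 16 for V and n
            if it is an equivalence query answered yes then
                output its grammar and stop
            else if it is an equivalence query answered
                    by a word w with |w| > n then
                record the membership of w;  n := 2n
            else
                record the n-answer
            fi
        fi
    end loop
end.
```

**Fig. 1** The learning algorithm B.

**Theorem 17:** The class of suSDGs is learnable via membership, equivalence, subset and superset queries with cost polynomial in $s$ and $l$.

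**Proof:** All recorded statements are true, so $G_t$ agrees with them. Hence $s'$ is doubled only when $s'<s$. At every moment, we have $s'\le2s$ and $n\le2\max(s,l)$. The pair $(s',n)$ therefore changes $O(\log(s+l))$ times.

While this pair is unchanged, each query reduces $|V|$ by a factor of at least $1-\delta$, that is, to at most $(1-\delta)|V|$. Since $|V|<2^h$, there are $O(h/\delta)$ such queries, each of cost at most $2n+1$. This gives the polynomial bound.

Each failed equivalence query permanently removes its own grammar, which lies in the finite set $\mathcal G_{2s}$. Hence $(s',n)$ changes only finitely often, and the algorithm stops. Its output has been confirmed by an equivalence query. □

## 6. Time Complexity

Theorem 17 does not bound the time needed to choose the queries. For this we use Stockmeyer's theorem [12]: the number of witnesses of a given length for a polynomial time predicate can be approximated within a factor of 2 in deterministic polynomial time with a $\Sigma_2^p$ oracle.

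**Theorem 18:** The class of suSDGs is learnable in deterministic polynomial time via membership, equivalence, subset and superset queries if and only if P = NP.

**Proof:** Assume P = NP, so that the polynomial hierarchy equals P. Whether a grammar agrees with an $n$-answer is a coNP question when $n$ is written in unary. Hence membership in the set $V$ of algorithm B, and its emptiness, are decidable in polynomial time without listing $V$.

By Stockmeyer's theorem, we can compute within a factor of 2 an estimate $\nu$ of $|V|$. Likewise, we can compute an estimate $\nu(Q,a)$ of the number of members excluded by an $n$-answer $a$ to a query $Q$. By Lemma 16, some query $Q$ of the stated form satisfies $\nu(Q,a)\ge\delta\nu/4$ for every $n$-answer $a$. Finding such a query is a search problem in the polynomial hierarchy, so it takes polynomial time. Each of its $n$-answers excludes at least $\delta|V|/16$ members, and the proof of Theorem 17 applies. The learner reads at most $n+1$ letters of a counterexample to an inclusion query.

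Conversely, assume that a polynomial time learner exists. The following problem is NP-complete [6, LO4]: given triples of variables, decide whether some 0–1 assignment gives the value 1 to exactly one variable of each triple. Given an instance, let $\Sigma$ consist of $0,1,q$ and the variables. Let $w_0=w_1=q$, and let $w_2,w_3,\dots$ list the words

$$abcqq,\qquad bcaqq,\qquad cabqq$$

for all triples $\{a,b,c\}$. Let $L$ be the set of all words $\langle j\rangle w_j$.

Suppose that an suSDG $H$ satisfies $L\subseteq L(H)$. By Lemma 2(a), its growth function has $g(q)=-1$ and $g(0)=g(1)=0$. For each triple, the integers $g(a),g(b),g(c)$ are then nonnegative and have sum 1. Thus the instance is solvable. In the other direction, a solution defines a growth function for which all $w_j$ are trees. By Lemma 3, $L$ then has an suSDG of polynomial size.

We simulate the learner on the target $L$. Membership and superset queries are answered by going through the words of $L$. For an equivalence query with grammar $H$, we accept the instance if $L\subseteq L(H)$, and otherwise return a word of $L-L(H)$. We also accept if the learner outputs an suSDG whose language contains $L$.

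For a subset query, we construct a context-free grammar for $L(H)-L$, using a binary form of $H$ and a finite automaton for the complement of $L$. If its language is empty, we answer *yes*. Otherwise we compute, for each productive nonterminal, the length of a shortest word and a rule attaining it [11]. From this information, any letter of a shortest counterexample can be produced in polynomial time when the learner reads it.

Throughout the simulation, $l$ is at most the length of a longest word of $L$. So a solvable instance is accepted within a known polynomial number of steps, and we reject once this bound is exceeded or the learner halts without acceptance. An unsolvable instance is never accepted. Hence P = NP. □

## 7. Conclusions

We have determined the cost of an unknown parameter vector. With membership and equivalence queries it is $r^{\Theta(|\Sigma|)}$, and neither superset queries nor subset queries alone reduce it. The two kinds together make the cost polynomial. They make the time polynomial exactly when P = NP.

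In [13], teachability of suSDGs is deduced from polynomial time learnability via superset queries. Our lower bound invalidates that deduction when the alphabet is not fixed. It does not disprove teachability, because a helpful teacher can choose examples which reveal the hidden vector $z$.

For learners with one kind of inclusion query, our bounds are roughly $r^{|\Sigma|/8}$ and $(r+1)^{|\Sigma|}$. We have not determined the exact constant in the exponent.

## References

[1] D. Angluin, "Queries and concept learning," Mach. Learn., vol.2, no.4, pp.319–342, 1988.

[2] D. Angluin, "Negative results for equivalence queries," Mach. Learn., vol.5, no.2, pp.121–150, 1990.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth, "Occam's razor," Inf. Process. Lett., vol.24, no.6, pp.377–380, 1987.

[4] N.H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon, "Oracles and queries that are sufficient for exact learning," J. Computer and System Sciences, vol.52, no.3, pp.421–433, 1996.

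[5] C. Costa Florêncio, "Consistent identification in the limit of rigid grammars from strings is NP-hard," LNAI 2484 (Proc. ICGI 2002), pp.49–62, 2002.

[6] M.R. Garey and D.S. Johnson, Computers and Intractability, W.H. Freeman, San Francisco, 1979.

[7] Y. Hayashi, S. Matsumoto, A. Shinohara, and M. Takeda, "Uniform characterizations of polynomial-query learnabilities," LNAI 1532 (Proc. Discovery Science 1998), 1998.

[8] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins, "How many queries are needed to learn?," J. ACM, vol.43, no.5, pp.840–862, 1996.

[9] H. Ishizaka, "Polynomial time learnability of simple deterministic languages," Mach. Learn., vol.5, no.2, pp.151–164, 1990.

[10] X. Jia and G. Tan, "V-Star: Learning visibly pushdown grammars from program inputs," arXiv:2404.04201, 2024.

[11] D.E. Knuth, "A generalization of Dijkstra's algorithm," Inf. Process. Lett., vol.6, no.1, pp.1–5, 1977.

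[12] L. Stockmeyer, "On approximation algorithms for #P," SIAM J. Comput., vol.14, no.4, pp.849–861, 1985.

[13] Y. Tajima, "Teachability of a subclass of simple deterministic languages," IEICE Trans. Inf. & Syst., vol.E96-D, no.12, pp.2733–2742, 2013.

[14] T. Yokomori, "Polynomial-time identification of very simple grammars from positive data," Theor. Comput. Sci., vol.298, no.1, pp.179–206, 2003.

[15] R. Yoshinaka, "Learning efficiency of very simple grammars from positive data," Theor. Comput. Sci., vol.410, pp.1807–1825, 2009.
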